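# How Far Can 'Imitate if Better' Be Beaten?

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare imitation rules that never lower the average payoff of an infinite population in bandits with idiosyncratic noise.

With one observation and payoffs in $\{0,\dots,R\}$, no such rule outperforms 'imitate if better' by more than a factor of order $\sqrt R$. This order is best possible. Every such rule with a fixed sample size, including 'imitate the best', loses a factor of this order in some bandit against another such rule that samples only once. Against such rules with three observations it loses at least a factor of order $R^{3/4}$.

If a rule samples once, uses only the payoff difference, and is improving for all real payoffs, then its advantage over 'imitate if better' is at most 18.

## 1 Introduction

This paper asks how much a population can lose by following one rule of imitation rather than another. Individuals repeatedly choose an action in a multi-armed bandit. They remember their own last payoff and observe the last action and payoff of a few others. Noise is idiosyncratic, so the payoff distributions of the actions are translates of each other. We only consider rules that choose among the observed actions. We call such a rule *improving* if it never lowers the average payoff of the population in any of these bandits.

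Under general noise, bounded payoffs and one observation, Schlag [9] finds that proportional imitation is best among the rules that never lower average payoffs. Under idiosyncratic noise the picture is different (Schlag [8]). 'Imitate if better' dominates proportional imitation, but no improving rule with one observation dominates all others. The proof exhibits a rule that beats 'imitate if better' by a factor of $3/2$ in one bandit. Oyarzun and Ruf [7] likewise find that no rule is dominant among those that respect first-order stochastic dominance. These results leave open whether dominance fails by a little or by a lot.

We determine the order of this failure for one observation and payoffs in $\{0,\dots,R\}$. In every idiosyncratic bandit and every state, an improving rule raises the average payoff by at most $C\sqrt R$ times as much as 'imitate if better'. Here $C$ is a universal constant. The competing rule may randomize, treat actions differently and react non-monotonically to payoffs.

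No other improving rule has a guarantee of smaller order, even if it is given more observations. Fix a sample size and let $R$ be large. For each improving rule with this sample size we find a bandit in which it needs at least of order $\sqrt R$ rounds to spread the better action. A deterministic improving rule with one observation needs a bounded number of rounds in the same bandit. Schlag [8] shows that 'imitate the best' can fall behind a single sampling rule once almost everyone has learned. Our result holds for every improving rule and at every mix of the two actions. If the competitor may sample $2k-1$ individuals, the lower bound on the factor rises to order $R^{1-1/(2k)}$.

These competitors use payoff levels. Under single sampling this is unavoidable: a rule that is improving for all real payoffs and uses only payoff differences is never more than 18 times as fast as 'imitate if better'.

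## 2 The Setting

We use the model of [8]. There is a finite set $A$ of at least two actions. Action $i$ pays $\pi_i$ plus a noise term with mean zero and finite variance. The noise is drawn independently at each pull and its distribution does not depend on $i$. We write $P_i$ for the payoff distribution of action $i$, and $\mathcal G^i(A,\Pi)$ for the set of these bandits with all payoffs in $\Pi\subseteq\mathbb R$. For an integer $R\ge1$ let $\Pi_R=\{0,\dots,R\}$.

In each round a proportion $\alpha\in(0,1]$ of an infinite population revises. A revising individual samples $N$ others independently according to the current state $x\in\Delta(A)$. A *rule* $F$ is a Borel map from her own action and payoff, and the list of sampled actions and payoffs, to $\Delta(A)$.

Throughout, rules are *imitating*: they only choose actions that occur among these $N+1$ observations (compare [8, Lemma 6]). Some restriction of this kind is needed. An individual who receives the lowest payoff in $\Pi$ could safely experiment, and would gain in states where no imitating rule moves.

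Let $F^j(a)$ be the probability of choosing $j$ when the observed actions are $a\in A^{N+1}$, where $a_1$ is the individual's own. The next state $x'$ and the increase in average payoffs are

$$x_j'=(1-\alpha)x_j+\alpha\sum_a x_{a_1}\cdots x_{a_{N+1}}F^j(a),\qquad EIP(F,x)=\sum_j\pi_j(x'_j-x_j).$$

The rule $F$ is *improving on* $\Pi$ if $EIP(F,x)\ge0$ for all states and all bandits in $\mathcal G^i(A,\Pi)$. We say that $G$ *$\lambda$-dominates* $F$ on $\Pi$ if

$$EIP(F,x)\le\lambda\, EIP(G,x)$$

for all these states and bandits. Dominance in the sense of [8] is the case $\lambda=1$.

Let $\rho_N(R)$ be the infimum of those $\lambda$ for which some improving rule on $\Pi_R$ with sample size $N$ $\lambda$-dominates all such rules.

## 3 Single Sampling

Let $N=1$. For two actions $i\neq j$ put

$$g(u,v)=F(i,u,j,v)_j-F(j,v,i,u)_i\in[-1,1].$$

Let $X,Y$ be independent with distribution $P_i$, and let $W=Y-X$ and $d=\pi_j-\pi_i$. The *net flow* from $i$ to $j$ is $\Phi_{ij}(F)=E\,g(X,Y+d)$, and

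$$EIP(F,x)=\alpha\sum_{i,j:\ \pi_j>\pi_i}x_ix_j\,\Phi_{ij}(F)\,(\pi_j-\pi_i).\tag{1}$$

Considering states with only two actions present shows that $F$ is improving if and only if $d\,\Phi_{ij}(F)\ge0$ always holds. By (1), it is enough to compare net flows for one pair of actions with $d>0$. We drop the subscripts.

'Imitate if better', denoted by $F_{ib}$, has $g(u,v)=\operatorname{sgn}(v-u)$. Since $W$ is symmetric,

$$\Phi(F_{ib})=P(-d<W\le d)\ \ge\ P(|W|<d).\tag{2}$$

### 3.1 Thresholds that Depend on the Payoff Sum

Given a Borel function $\tau:\mathbb R\to[0,\infty)$, let $F_\tau$ be the rule that switches from own payoff $u$ to observed payoff $v$ if and only if $v-u>\tau(u+v)$. Exchange $X$ and $Y$ in the flow from $j$ to $i$, as in the proof of [8, Theorem 2]. This gives

$$\Phi(F_\tau)=P\big(\tau(X+Y+d)-d<W\le\tau(X+Y+d)+d\big).\tag{3}$$

So $F_\tau$ is improving on $\mathbb R$, however irregular $\tau$ is. This freedom extends the factor $3/2$ in [8] to any number of noise values.

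**Proposition 1** *If the noise takes $M$ values, then every improving single sampling rule satisfies $EIP(F,x)\le\frac{M+1}{2}EIP(F_{ib},x)$. For each $M$, equality with $EIP(F_{ib},x)>0$ is attained by a deterministic rule that is improving on $\mathbb R$.*

**Proof.** Bandits without noise show that $g(u,v)\le0$ for $v<u$. Let $\beta=P(|W|<d)\ge P(X=Y)\ge1/M$. Then

$$\Phi(F)\le P(W\ge-d)=\tfrac{1+\beta}2+P(W=d)\le\tfrac{M+1}2\,\Phi(F_{ib}).$$

For equality let $d=1$. Let $P_i$ be uniform on $M$ points that are more than 1 apart and form a Sidon set, which means that the sum $u+v$ of two of them determines $\{u,v\}$. Put $\tau(u+v+1)=|u-v|$ for such pairs and $\tau=0$ elsewhere. Then (3) gives $\Phi(F_\tau)=P(W\ge0)=\frac{M+1}{2M}$, whereas $\Phi(F_{ib})=1/M$. ■

In this example nobody ever switches to the worse action.

### 3.2 Integer Payoffs

The largest Sidon sets in $\Pi_R$ have of order $\sqrt R$ elements (Erdős and Turán [4]). So 'imitate if better' can be beaten by a factor of this order. Our main result is that it cannot be beaten by more.

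**Theorem 2** *There is a universal constant $C$ such that, for every $R$ and $A$, 'imitate if better' $C\sqrt R$-dominates on $\Pi_R$ every single sampling rule that is improving on $\Pi_R$.*

For $F_\tau$ and $d=1$ this is easy. The event in (3) contains at most one pair $(X,Y)$ for each value of $X+Y$, and the Cauchy–Schwarz inequality gives the bound. However, a general improving rule may lose on some pairs of noise values and make up for it on others, as the rule in the proof of [8, Theorem 5] does. We control this with a Littlewood–Paley decomposition, followed by an argument from real interpolation (see [5] for both techniques).

We need some notation and four lemmas. In this subsection $\lesssim$ means at most a universal constant times.

Let $\Gamma(u,v)=g(u,v)-g(v,u)$ on $\Pi_R^2$ and $\Gamma=0$ elsewhere on $\mathbb Z^2$. Then $\Gamma$ is antisymmetric and $|\Gamma|\le2$. For functions $b,c$ on $\mathbb Z$ write $\Gamma(b,c)=\sum_{u,v}\Gamma(u,v)b(u)c(v)$ and $(Sb)(u)=b(u-1)$. For integers $e\ge1$ define the symmetric bilinear forms

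$$B_e(b,c)=\tfrac12\big[\Gamma(b,S^ec)-\Gamma(S^eb,c)\big],\qquad B=B_1 .$$

Thus $B_e(b,b)=\Gamma(b,S^eb)$ and $|B_e(b,c)|\le2\|b\|_1\|c\|_1$.

Let $I_e=\Pi_R\cap(\Pi_R-e)$ and let $\mu$ be a distribution on $I_e$. Then $B_e(\mu,\mu)$ is the net flow when $(P_i,P_j)=(\mu,S^e\mu)$, minus the net flow when the two distributions are exchanged. The first flow is nonnegative and the second is nonpositive. Hence

$$B_e(b,b)\ge0\ \text{ for all } b\ge0\text{ supported in }I_e,\qquad \Phi(F)\le B_d(P_i,P_i).\tag{4}$$

**Lemma 3** *Every bounded real function $b$ on $\mathbb Z$ satisfies $B_e(b,b)\ge-16\,eR\,\|b\|_\infty^2$.*

**Proof.** Let $\|b\|_\infty=1$ and $I=I_e$. We have

$$B_e(b,b)=\sum_{u\in\Pi_R}\ \sum_{y\in\Pi_R-e}\Gamma(u,y+e)\,b(u)\,b(y).$$

Each range of summation has at most $e$ points outside $I$. So replacing $b$ by $b1_I$ changes the sum by at most $4e(R+1)$. If $b$ is supported in $I$, apply (4) to $1_I+b$ and $1_I-b$ and add. This gives

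$$B_e(b,b)\ge-B_e(1_I,1_I)=-\Gamma(1_I,S^e1_I-1_I)\ge-4e(R+1).\qquad■$$

Call a real function $a$ *tame* if $\|a\|_\infty\le1$ and $B(a,a)\le R$. For bounded real $b$, let $\|b\|_*$ be the infimum of $\sum_r|\lambda_r|$ over all finite representations $b=\sum_r\lambda_ra_r$ with tame $a_r$. This is a norm, and

$$\|b\|_*\le\max\Big\{\|b\|_\infty,\ \sqrt{B(b,b)_+/R}\Big\}.\tag{5}$$

If $a$ and $a'$ are tame, then Lemma 3 applied to $a\pm a'$ gives $|B(a,a')|\le33R$. Therefore

$$|B(b,c)|\le33R\,\|b\|_*\|c\|_*.\tag{6}$$

Since $B(b,b)=\Gamma(b,Sb-b)$, inequality (5) gives $\|1_J\|_*\le3$ for every interval $J$.

We now split functions into frequency bands. The *spectrum* of a function $f$ on $\mathbb R$ is the support of $\hat f(\xi)=\int f(t)\exp(-\mathrm i\xi t)\,dt$. Fix a smooth, even, real function $\chi$ that equals 1 for $|\xi|\le2\pi/3$, vanishes for $|\xi|\ge4\pi/3$, and satisfies $\sum_{m\in\mathbb Z}\chi(\xi+2\pi m)=1$. Define Schwartz functions $K$ and $\kappa$ by

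$$\hat K=\chi,\qquad \hat\kappa(\xi)=\big(\chi(\xi)-\chi(2\xi)\big)1_{\{\xi>0\}} .$$

Then $K(0)=1$, and $K$ vanishes at all other integers. For $n\ge0$ put $K_n(t)=2^{-n}K(2^{-n}t)$ and define $\kappa_n$ in the same way. The spectrum of $\kappa_n$ lies in $2^{-n}[\pi/3,4\pi/3]$, and $K_n-K_{n+1}=2\operatorname{Re}\kappa_n$. For finitely supported $b$ on $\mathbb Z$ and $t\in\mathbb R$, write $(\kappa_n*b)(t)=\sum_y\kappa_n(t-y)b(y)$.

Within one band, the lower bound of Lemma 3 implies an upper bound.

**Lemma 4** *Let $f=\kappa_n*b$. The restriction of $\operatorname{Re}f$ to $\mathbb Z$ satisfies $\|\operatorname{Re}f\|_*\lesssim\sup_{t\in\mathbb R}|f(t)|$.*

**Proof.** Assume that $\sup|f|=1$ and put $\delta=2^{-n}$. For real $t$ define

$$\varphi(t)=\operatorname{Re}\sum_{u,v}\Gamma(u,v)\,f\big(u+\tfrac{t-1}2\big)\,\overline{f\big(v-\tfrac{t+1}2\big)} .$$

This is a Schwartz function with spectrum in $\{\delta\pi/3\le|\xi|\le4\delta\pi/3\}$. It is odd because $\Gamma$ is antisymmetric. For an integer $e\ge1$ and $a(u)=f(u+\frac{e-1}2)$, Lemma 3 gives

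$$\varphi(e)=B_e(\operatorname{Re}a,\operatorname{Re}a)+B_e(\operatorname{Im}a,\operatorname{Im}a)\ge-32\,eR.\tag{7}$$

The function

$$V(t)=\int_{-1}^1\Big(\frac{\sin((t-s)/4)}{t-s}\Big)^4ds$$

is even, has spectrum in $[-1,1]$, and lies between two positive multiples of $(1+|t|)^{-4}$. Let $w(t)=\delta^3tV(\delta t)$. Since $\pi/3>1$ and $4\pi/3+1<2\pi$, the spectrum of the even Schwartz function $w\varphi$ does not meet $2\pi\mathbb Z$. Poisson summation gives $\sum_{e\ge1}w(e)\varphi(e)=0$. The positive and negative terms therefore balance, and (7) implies

$$\sum_{e\ge1}w(e)|\varphi(e)|\le64R\sum_{e\ge1}e\,w(e)\lesssim R.\tag{8}$$

Let $m=\max\{n-1,0\}$. We claim that $\varphi(1)=\sum_{e\in\mathbb Z}K_m(1-e)\varphi(e)$. For $n=0$ this follows from the values of $K$ at the integers. For $n\ge1$ the spectrum of $t\mapsto K_m(1-t)\varphi(t)$ lies in $[-2\pi,2\pi]$, so the sum equals the corresponding integral. That integral is $\varphi(1)$, because $\hat K_m=1$ on the spectrum of $\varphi$.

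As $K$ is even and $\varphi$ is odd, we obtain

$$\varphi(1)=\sum_{e\ge1}\big[K_m(e-1)-K_m(e+1)\big]\varphi(e).$$

Since $K'(0)=0$, we have $|K'(t)|\lesssim|t|(1+|t|)^{-4}$. So the bracket is $\lesssim w(e)$ in absolute value, and (8) gives $|\varphi(1)|\lesssim R$. The identity in (7) for $e=1$ and Lemma 3 now give $B(\operatorname{Re}f,\operatorname{Re}f)\le\varphi(1)+16R\lesssim R$. The claim follows from (5). ■

**Lemma 5** *Let $b$ be real and finitely supported, with $\|b\|_\infty\le1$.*

*(i) $\|b\|_*\lesssim\log(2+\|b\|_1^2/R)$.*

*(ii) If $|\sum_{u\le y}b(u)|\le D$ for all $y$, then $\|b\|_*\lesssim\log(2+D)$.*

**Proof.** For every $L\ge1$ we have, on $\mathbb Z$,

$$b=\sum_{n<L}2\operatorname{Re}(\kappa_n*b)+c_L,\qquad c_L=K_L*b .$$

Uniformly in $t$ and $n$,

$$\sum_y|\kappa_n(t-y)|\lesssim1,\qquad\sum_y|\kappa_n(t-y)-\kappa_n(t-y-1)|\lesssim2^{-n},$$

and the same holds for $K_n$.

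(i) By Lemma 4, each of the first $L$ terms has norm $\lesssim1$. Moreover $\|c_L\|_\infty\lesssim1$ and

$$B(c_L,c_L)\le2\|c_L\|_1\|Sc_L-c_L\|_1\lesssim2^{-L}\|b\|_1^2 .$$

Take the least $L$ with $2^L\ge2+\|b\|_1^2/R$ and use (5).

(ii) Summation by parts gives $\sup|\kappa_n*b|\lesssim\min\{1,2^{-n}D\}$. The sum of these bounds over all $n$ is $\lesssim\log(2+D)$. As $L\to\infty$ we have $\|c_L\|_\infty\to0$. Since $B$ is a finite sum, (5) shows that $\|c_L\|_*\to0$. Lemma 4 completes the proof. ■

Now fix the gap $d$, which is an integer with $1\le d\le R$. Consider those blocks $Q_m=\{md,\dots,md+d-1\}$ that meet $I_d$. A *transversal* is a set $T\subseteq I_d$ with exactly one point in each of these blocks.

**Lemma 6** *Let $T$ be a transversal and let $b$ be real and supported in $T$, with $\|b\|_\infty\le2$. If $c=b$ or $c=1_T+b$, then*

$$B_d(c,c)\lesssim R\log^2(2+\|b\|_1^2/R).$$

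**Proof.** For $\theta\in\frac{2\pi}d\mathbb Z\cap(-\pi,\pi]$ let $c_\theta=\sum_{r=0}^{d-1}\exp(\mathrm ir\theta)S^rc$. Telescoping and orthogonality give

$$B_d(c,c)=\sum_{r=0}^{d-1}B(S^rc,S^{d-1-r}c)=\frac1d\sum_\theta\exp(\mathrm i\theta)\,B(c_\theta,c_\theta).\tag{9}$$

Any $d$ consecutive integers contain at most two points of $T$, so $\|c_\theta\|_\infty\le6$.

Let $\theta\neq0$. The sum $\sum_{r<d}\exp(\mathrm ir\theta)$ vanishes, and its partial sums have modulus at most $\pi/|\theta|$. Hence the partial sums of $c_\theta$ have modulus at most $6\pi/|\theta|$. Apply Lemma 5(ii) to the real and imaginary parts of $c_\theta/6$. By (6),

$$|B(c_\theta,c_\theta)|\lesssim R\log^2(2+1/|\theta|).$$

The function $\log^2(2+1/\theta)$ is decreasing and integrable on $(0,\pi]$. So these terms together contribute $\lesssim R$ to (9).

Let $\theta=0$ and put $\ell=\log(2+\|b\|_1^2/R)$. The function $\sum_{r<d}S^rb$ is bounded by 4, and its $\|\cdot\|_1$ norm is at most $d\|b\|_1$. By Lemma 5(i), its $\|\cdot\|_*$ norm is $\lesssim\ell\log(2d)$.

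Next let $J$ be the union of the blocks. The function $\sum_{r<d}S^r1_T-1_J$ is bounded by 2. It is a sum of one term for each block $Q_m$, and this term is the difference of the indicators of two intervals of length $d$ in $Q_m\cup Q_{m+1}$. So its partial sums are bounded by $2d$, and Lemma 5(ii) applies.

Since $\|1_J\|_*\le3$, we obtain $\|c_0\|_*\lesssim\ell\log(2d)$. By (6), the term $\theta=0$ contributes $\lesssim R\ell^2\log^2(2d)/d\lesssim R\ell^2$ to (9). ■

**Proof.** (of Theorem 2) By (4), nonnegative functions $a,b$ supported in $I_d$ satisfy

$$-\sqrt{B_d(a,a)B_d(b,b)}\ \le\ B_d(a,b)\ \le\ \tfrac12B_d(a+b,a+b).\tag{10}$$

We treat indicators on a transversal $T$, then nonnegative functions on $T$, and finally $P_i$.

*Step 1.* For $U,U'\subseteq T$ and $z=|U||U'|/R$ we show that

$$B_d(1_U,1_{U'})\lesssim R\min\{z,z^{1/4}\}.\tag{11}$$

The left side is at most $2Rz$, so we may assume that $z\ge1$. Put $p=|U|/\sqrt R$ and $q=|U'|/\sqrt R$, and assume that $p\le q$. Then $z=pq$ and $q\ge1$.

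If $p\ge1$, the upper bound in (10) and Lemma 6 give

$$B_d(1_U,1_{U'})\lesssim R\log^2(2+4q^2)\lesssim Rq^{1/4}\le Rz^{1/4}.$$

If $p<1$, write

$$B_d(1_U,1_{U'})=B_d(1_U,1_T)-B_d(1_U,1_T-1_{U'}).$$

The first term is $\lesssim R$ by the upper bound in (10) and Lemma 6. For the second we use the lower bound in (10), the inequality $B_d(1_U,1_U)\le2Rp^2$, and Lemma 6:

$$-B_d(1_U,1_T-1_{U'})\lesssim Rp\log(2+q^2)\lesssim Rpq^{1/4}\le Rz^{1/4}.$$

This proves (11).

*Step 2.* Let $\nu\ge0$ be supported in $T$, and write $\nu=\int_0^\infty1_{U_t}\,dt$ with $U_t=\{\nu>t\}$. For $m\ge0$ let $l_m$ be the length of the interval $\{t>0:2^m\le|U_t|<2^{m+1}\}$. Then

$$\|\nu\|_2^2=\int_0^\infty2t\,|U_t|\,dt\ge\sum_m2^ml_m^2 .$$

By (11),

$$B_d(\nu,\nu)\lesssim\sqrt R\sum_{m,n}\big(2^{m/2}l_m\big)\big(2^{n/2}l_n\big)\,2^{-|m+n-\log_2R|/4}\lesssim\sqrt R\,\|\nu\|_2^2 .$$

The last inequality holds because the symmetric matrix $2^{-|m+n-\log_2R|/4}$ has uniformly bounded row sums.

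*Step 3.* The distribution $P_i$ is supported in $I_d$. Let $p_m=P_i(Q_m)$. Independently for each block, draw a point $t_m$ from $P_i$ conditioned on $Q_m$. If $p_m=0$, take any point of $Q_m\cap I_d$. Let $\nu$ put mass $p_m$ on $t_m$.

Pairs of distinct blocks contribute the same to $E\,B_d(\nu,\nu)$ as to $B_d(P_i,P_i)$. The remaining contributions differ by at most $4\sum_mp_m^2$. So (4), Step 2 and (2) give

$$\Phi(F)\le B_d(P_i,P_i)\lesssim\sqrt R\sum_mp_m^2\le\sqrt R\;P(|W|<d)\le\sqrt R\;\Phi(F_{ib}).$$

The theorem follows from (1). ■

**Remark 1** *The number $R$ cannot be replaced by the ratio of the payoff range to the gap $d$. With real payoffs, the example in Proposition 1 has $d=1$ and fits into an interval of length $M+1$.*

### 3.3 Rules Based on Payoff Differences

We call a single sampling rule a *difference rule* if $F(i,u,j,v)$ depends on the payoffs only through $v-u$. These are the rules that are unaffected when a constant is added to all payoffs. They need not be monotone in $v-u$.

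**Theorem 7** *'Imitate if better' 18-dominates on $\mathbb R$ every difference rule that is improving on $\mathbb R$. The constant cannot be lowered below 2.*

**Proof.** Write $g(u,v)=h(v-u)$ and $H(t)=E\,h(t+W)$. Then $tH(t)\ge0$ for every noise distribution.

For normal noise $H$ is continuous, so $H(0)=0$. Hence $\int h(t)\exp(-\lambda t^2)\,dt=0$ for all $\lambda>0$. By uniqueness of the Laplace transform, $h$ is odd almost everywhere. By Fubini's theorem the same is true of $H$, for any noise.

We first bound the sine transform of $h$. Fix $\varepsilon,q>0$, and let $h_\varepsilon(t)=h(t)e^{-\varepsilon|t|}$ and $r=e^{-\varepsilon q}$. Geometric noise on a lattice of span $q$ makes $P(W=nq)$ proportional to $r^{|n|}$. So for almost all $t\in(0,q)$,

$$\sum_{n\ge0}h(t+nq)r^n\ \ge\ s(t):=\sum_{n\ge1}h(nq-t)r^n .$$

Since $s(t)\le1/(e^{\varepsilon q}-1)$, the function $p(t)=\sum_{n\in\mathbb Z}h_\varepsilon(t+nq)$ satisfies

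$$p(t)\ge(e^{-\varepsilon t}-e^{\varepsilon t})\,s(t)\ge-\frac{2\sinh\varepsilon t}{e^{\varepsilon q}-1}\ge-\frac{2t}q .$$

As $p$ is odd and $q$-periodic, $p(t)=-p(q-t)\le2(1-t/q)$ almost everywhere on $(0,q)$. With $\theta=2\pi/q$ we obtain

$$\sigma_\varepsilon(\theta):=\int h_\varepsilon(t)\sin\theta t\,dt=2\int_0^{q/2}p(t)\sin\theta t\,dt\le\frac6\theta .$$

Now fix any noise, and let $\psi\ge0$ be the characteristic function of $W$. For $a>0$ put

$$J(a)=E(a-|W|)_+=\frac1\pi\int\psi(\theta)\frac{1-\cos a\theta}{\theta^2}\,d\theta .$$

Apply Plancherel's theorem to $E\,h_\varepsilon(t+W)$ and $\operatorname{sgn}(t)1_{\{|t|<a\}}$. This gives

$$2\int_0^aE\,h_\varepsilon(t+W)\,dt=\frac1\pi\int\sigma_\varepsilon(\theta)\psi(\theta)\frac{1-\cos a\theta}\theta\,d\theta\le6J(a).$$

Letting $\varepsilon\to0$ yields

$$\int_0^aH(t)\,dt\le3J(a).\tag{12}$$

It remains to pass from an average over gaps to the single gap $d$. For $b>0$, add to the noise an independent term that equals $\pm(d+b)/2$ with equal probabilities, and consider the gap $-b$. Since $F$ is improving,

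$$H(d)+2H(-b)+H(-d-2b)\le0 .$$

Thus $H(d)\le2H(b)+H(d+2b)$ for almost all $b>0$. Integrate over $b\in(0,d)$ and use (12):

$$dH(d)\le\frac32\int_0^dH+\frac12\int_0^{3d}H\le\frac92J(d)+\frac32J(3d).$$

We have $J(3d)\le9J(d)$, because $1-\cos3y\le9(1-\cos y)$. Also $J(d)\le d\,P(|W|<d)$. By (2), $\Phi(F)=H(d)\le18\,\Phi(F_{ib})$.

For the last statement let $P_i$ be uniform on $\{3,6,\dots,3M\}$, and take $d=2$ and $\tau\equiv3/2$. Then (3) gives $\Phi(F_\tau)=(2M-1)/M^2$, while $\Phi(F_{ib})=1/M$. ■

## 4 Multiple Sampling

We now show that no improving rule with a fixed sample size has a better order of guarantee than the one in Theorem 2. At the same time we allow the competitor to sample more.

Fix $k\ge1$. Let $\omega=(-1,\dots,-1,1,\dots,1)\in\mathbb R^{2k}$, with $k$ entries of each sign. Let $\Sigma\subseteq\mathbb R^{2k}$ be a Borel set with $\Sigma+t\omega\subseteq\Sigma$ for all $t\ge0$.

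Define a deterministic rule $F_\Sigma$ with sample size $2k-1$ as follows. Suppose that the first $k$ observations, including the individual's own, show one action, and that the last $k$ show another action. Then she switches if and only if the vector of payoffs lies in $\Sigma$. In all other cases she keeps her action.

**Lemma 8** *$F_\Sigma$ is improving on $\mathbb R$.*

**Proof.** Let $\pi_j>\pi_i$. The samples $(i,\dots,i,j,\dots,j)$ and $(j,\dots,j,i,\dots,i)$ both have probability $(x_ix_j)^k$. Give them the same vector of noise terms. The payoff vector of the first equals that of the second plus $(\pi_j-\pi_i)\omega$. So whenever the second leads to a switch, the first does too. ■

**Theorem 9** *For all $k,N\ge1$ there are positive constants $c_k$, $R_k$ and $C_{k,N}$ with the following property. Let $R\ge R_k$ and let $G$ be improving on $\Pi_R$ with sample size $N$. Then there are a rule $F_\Sigma$ with sample size $2k-1$ and a bandit in $\mathcal G^i(A,\Pi_R)$ with $\pi_2-\pi_1=1$ such that, in all states with $x_1+x_2=1$,*

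$$EIP(F_\Sigma,x)\ge c_k\,\alpha\,(x_1x_2)^k,\qquad EIP(G,x)\le C_{k,N}\,\alpha\,x_1x_2\,R^{-1+1/(2k)} .$$

**Proof.** Let $R'=R-1$ and $M=\lceil (R')^{1-1/(2k)}\rceil$. Choose $R_k$ so that $4k\le M\le R'$. Draw a list $s=(s_1,\dots,s_M)$ independently and uniformly from $\{1,\dots,R'\}$.

Given $s$, action 1 pays a uniformly chosen entry of the list. Action 2 pays such an entry plus 1 in the bandit $s^+$, and such an entry minus 1 in the bandit $s^-$. Any further actions are copies of action 1. We show that $s^+$ has the required properties for some $s$.

*The competitor.* Let $\Lambda(s)$ be the number of lines parallel to $\omega$ that meet $\{s_1,\dots,s_M\}^{2k}$. On each of these lines choose one point $\zeta$ of that set. Let $\eta=(0,\dots,0,1,\dots,1)$, with $k$ ones, and let $\Sigma$ be the union of the rays $\{\zeta+\eta+t\omega:t\ge0\}$.

Suppose that the drawn entries form a chosen point $\zeta$. In the coupling of Lemma 8, a user of action 1 sees $\zeta+\eta\in\Sigma$, while a user of action 2 sees $\zeta+\eta-\omega\notin\Sigma$. All other draws contribute nonnegatively. Hence in $s^+$,

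$$EIP(F_\Sigma,x)\ge\alpha(x_1x_2)^k\gamma(s),\qquad\gamma(s):=\Lambda(s)/M^{2k}\le1 .\tag{13}$$

We bound $E\gamma(s)$ from below. Let $m=\lfloor R'/(4k)\rfloor$. Assign to the $2k$ coordinates disjoint intervals of $2m$ integers in $\{1,\dots,R'\}$. Consider the integer points $\zeta$ whose first $k$ coordinates lie in the upper halves of their intervals and whose last $k$ lie in the lower halves. Fixing the first coordinate leaves $m^{2k-1}$ points, which lie on different lines.

For each such $\zeta$, the $m$ points $\zeta+t\omega$ with $t=0,\dots,m-1$ have $2km$ distinct coordinates, all in $\{1,\dots,R'\}$. Let $Z$ count the index vectors $(r_1,\dots,r_{2k})$ for which $(s_{r_1},\dots,s_{r_{2k}})$ is one of these $m$ points. Then

$$EZ=m\,\frac{M(M-1)\cdots(M-2k+1)}{(R')^{2k}}\ge\frac1{8k\,4^k}.$$

Condition on one index vector hitting one of the points. A vector that hits a different point must use new indices, so there are at most $EZ$ of these in expectation. A vector that hits the same point uses, in each coordinate, either the old index or a new one. There are at most $(1+M/R')^{2k}\le4^k$ of these in expectation. Thus $E(Z^2)\le EZ\,(EZ+4^k)$, and

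$$P(Z>0)\ge\frac{(EZ)^2}{E(Z^2)}\ge\frac{EZ}{EZ+4^k}.$$

Both this probability and $m^{2k-1}/M^{2k}$ are bounded below in terms of $k$ alone. So $E\gamma(s)\ge2c_k$ for some $c_k>0$.

*The given rule.* Let $G^2_\pm(a)$ be the value of $G^2(a)$ in the bandit $s^\pm$. Since $G$ is imitating, only samples that contain both actions change the state. Hence, when $x_1+x_2=1$,

$$x_2'-x_2=\alpha x_1x_2\,D_s^\pm(x_2),\qquad D_s^\pm(x_2)=\sum_a\frac{x_{a_1}\cdots x_{a_{N+1}}}{x_1x_2}\big(G^2_\pm(a)-1_{\{a_1=2\}}\big).$$

The sum runs over the nonconstant $a\in\{1,2\}^{N+1}$. So $D_s^\pm$ is a polynomial of degree less than $N$. As $G$ is improving, $D_s^+\ge0\ge D_s^-$ on $[0,1]$.

The $N+1$ pulls in a sample use distinct positions of the list, except with probability at most $(N+1)^2/M$. Given distinct positions, and averaging over $s$, the entries are independent and uniform on $\{1,\dots,R'\}$. Shifting some of them by $+1$ rather than $-1$ changes their joint distribution by at most $2(N+1)/R'$ in total variation. Therefore

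$$\big|E\,G^2_+(a)-E\,G^2_-(a)\big|\le\frac{(N+1)^2}M+\frac{2(N+1)}{R'} .$$

It follows that $E\,D_s^+(y)\le E\,[D_s^+(y)-D_s^-(y)]\le C'_N/M$ for all $y\in[0,1]$, where $C'_N$ depends only on $N$.

Let $\delta(s)=\max_{[0,1]}D_s^+$. On polynomials of degree less than $N$, the maximum norm and the $L^1$ norm on $[0,1]$ are equivalent. Since $D_s^+\ge0$, we get $E\,\delta(s)\le C_N/M$ for a constant $C_N$.

*The choice of $s$.* By the two expectation bounds, some $s$ satisfies

$$\gamma(s)-\frac{c_kM}{C_N}\,\delta(s)\ge c_k .$$

For this $s$ we have $\gamma(s)\ge c_k$ and $\delta(s)\le C_N/(c_kM)$. Together with (13) and $EIP(G,x)=x_2'-x_2$, this proves the theorem. ■

Take $k=1$ and start with a quarter of the population using action 2 and the rest using action 1. Under $F_\Sigma$ the share of action 2 reaches three quarters in $O(1/\alpha)$ rounds. Under $G$ this takes at least of order $\sqrt R/\alpha$ rounds. In particular this applies to 'imitate the best', which is improving by [8, Theorem 7].

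**Corollary 10** *(i) As $R\to\infty$, $\rho_1(R)$ is of exact order $\sqrt R$, and 'imitate if better' attains this order.*

*(ii) For each $N$ there is $c>0$ such that, for all large $R$,*

$$c\,R^{1-1/(2\lceil N/2\rceil)}\le\rho_N(R)\le NR .$$

*(iii) On a nondegenerate interval of payoffs, no improving rule with a finite sample size $\lambda$-dominates all improving single sampling rules, for any finite $\lambda$.*

**Proof.** The lower bounds in (i) and (ii) follow from Theorem 9 with $k=\lceil N/2\rceil$ and $x_1=x_2=\frac12$, since a rule may ignore part of its sample. The upper bound in (i) is Theorem 2.

For the upper bound in (ii), an imitator with sample $a$ gains at most $\sum_{r\ge2}(\pi_{a_r}-\pi_{a_1})_+$. Hence

$$EIP(F,x)\le\alpha N\sum_{i,j:\ \pi_j>\pi_i}x_ix_j(\pi_j-\pi_i).$$

On $\Pi_R$ we have $\Phi(F_{ib})\ge P(X=Y)\ge1/R$, so the bound follows from (1).

For (iii), an interval contains an increasing affine image of $\Pi_R$ for every $R$. Apply Theorem 9 with $k=1$. ■

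**Remark 2** *The lower bounds also hold for competitors that are strictly improving in the sense of [8], if these may randomize. It suffices to follow $F_\Sigma$ and $F_{ib}$ with probability one half each.*

## 5 Discussion

The work closest to ours asks whether a dominant rule exists. The answer is yes under general bounded noise with one observation [9]. It is no under idiosyncratic noise [8] and for first-order monotone rules [7]. Schlag [10] selects among rules with two observations, and Alós-Ferrer and Schlag [2] survey the area. Measuring the failure of dominance by a factor restores a reason to use 'imitate if better'. With one observation and payoffs in $\Pi_R$ its guarantee is optimal up to a constant, although it does not use $R$. Proportional imitation needs a factor of at least $R$, as a bandit without noise and with gap 1 shows.

Theorem 7 is related to inequalities that compare the probabilities with which $X-Y$ falls into different sets. The first of these is the '123 theorem' of Alon and Yuster [1], and Li and Madiman [6] give general versions. By (3), such inequalities yield a constant factor for rules with a fixed threshold, and hence for mixtures of these rules. Theorem 7 requires no monotonicity. Proposition 1 shows that no constant factor survives once the threshold may depend on the payoff level.

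The fast rules in Theorem 9 are tailored to one noise distribution. They show what knowledge of the noise can be worth to a population that still insists on being improving should this knowledge be wrong. A sample of fixed size does not substitute for this knowledge, since a few draws from a long random list look almost uniform.

We have not determined the best constants in Theorems 2 and 7. For $N\ge2$ we have only the bounds in Corollary 10(ii). They show that the square root law fails from three observations on, and that the exponent tends to one as the sample size grows. Whether the law holds for two observations remains open.
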